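# Which Block Structures Remove the Exponential Cost of Khatri-Rao Range Finding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khatri-Rao random projections (KRPs) are a natural way to sketch a matrix with $L$ levels of block structure. However, the known guarantees for the randomized range finder are exponential in $L$, either in the sketch size or in the error. We decide when this dependence can be removed, for every real block pattern whose span contains an orthogonal matrix, such as the identity. The pattern is the same at each level and the blocks are arbitrary. The innermost KRP factor is independent of the others and has standardized i.i.d. entries with finite fourth moment. The other factors may have any real distribution that does not depend on the matrix.

The answer is governed by the algebra generated by the products $E_i^\top E_j$ of the pattern matrices. If a single matrix-vector product identifies every member of this algebra, then explicit factors achieve $1+\epsilon$ times the optimal rank-$r$ squared Frobenius error, with constant probability, using $O((r/\epsilon)\ln(2r/\epsilon))$ columns for every $L$. Otherwise, for sufficiently large $L$, rank, and block size, every choice of factors loses a factor $e^{cL}$ on some matrix, even with $e^{cL}r$ columns. Circulant patterns are of the first kind. Toeplitz and Hankel patterns are of the second, and for them the lower bound holds at every rank $r\ge2$ with an absolute constant $c>0$.

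## 1. Introduction

Matrices with repeated blocks arise in imaging, system identification, and the discretization of differential equations. The repetition often occurs at several nested levels, as in a block Toeplitz matrix with Toeplitz blocks. Such a matrix is a sum of Kronecker products [9], so it can be applied to a Khatri-Rao product one factor at a time.

Saibaba, Verma, and Ballard [14] used this fact to compress block-structured matrices with KRPs. For a KRP of order $d$, target rank $r$, and failure probability $\delta$, their range finder theorem requires
$$\ell\ge C^d\ln^d(2\cdot9^r/\delta)$$
columns. A matrix with $L$ levels calls for order $d=L+1$. They observe that the exponential dependence on $d$ looks very pessimistic in their experiments, although lower bounds for related problems suggest that it cannot be avoided in general.

Those lower bounds concern unrestricted inputs. In the multilevel setting of [14, Section 4.3], the block pattern is known in advance, and the random factors could be designed for it. This paper determines when such a design can remove the exponential dependence.

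**Contributions.**

1. We give an algebraic condition on a single level of the pattern under which the sketch size is independent of $L$ (Theorem 3.1(a)). The factors are Gaussian vectors followed by a normalization adapted to the pattern.
2. We prove the converse for patterns whose span contains an orthogonal matrix (Theorem 3.1(b)). If the condition fails, then for large ranks and blocks the oversampling ratio $\ell/r$ must be exponential in $L$. The innermost factor has i.i.d. entries, but the other factors may be arbitrarily correlated across levels and columns.
3. We classify common patterns (Section 4). For Toeplitz and Hankel patterns with large blocks, we obtain the lower bound at every rank $r\ge2$, with a rate independent of the size of a level. The lower bounds also apply to the single-pass algorithm of [14].

**Related work.** Johnson-Lindenstrauss bounds for KRPs appear in [1], and subspace embeddings for $d=2$ in [3]. Camaño, Epperly, Meyer, and Tropp [4] use subspace injections to obtain a constant-factor approximation from $O(C^dr)$ columns. Beretta and Musco [2] obtain a subspace embedding with $2^{O(d)}r\epsilon^{-2}\ln^{d+1}(r/(\epsilon\delta))$ columns. These results hold for all inputs and are exponential in $d$. Tensor train sketches [5, 6] avoid the exponential, but their columns are no longer Kronecker products.

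Exponential lower bounds are known for Kronecker trace estimators [10] and for Khatri-Rao injections of worst-case subspaces [4]. Meyer, Swartworth, and Woodruff [11] prove such bounds for trace and spectral norm estimation under a conditioning assumption on the queries. We borrow their observation that a random Kronecker vector is typically far more orthogonal to a fixed one than its variance suggests. Our task is to produce this effect inside a prescribed pattern, which may contain no matrices of low rank.

The normalized factors in our upper bound are *trace vectors*. Their existence criterion is known in operator algebra [7, 12], and for circulants they are the random filters of Romberg [13]. Once they are available, the upper bound follows the usual argument of [8, 15]. To our knowledge, neither the connection with KRPs nor the converse has appeared before.

## 2. Background

### 2.1. Notation

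Matrices are real unless stated otherwise. We write $\otimes$ for the Kronecker product and $\odot$ for its columnwise version, the Khatri-Rao product. The orthogonal projector onto a subspace $\mathcal W$ is $P_{\mathcal W}$. The optimal rank-$r$ squared error is
$$\tau_r(M)=\sum_{i>r}\sigma_i^2(M).$$

### 2.2. Randomized low-rank approximations

Given a test matrix $\Omega$, the randomized range finder [8] returns an orthonormal basis $Q$ for the range of $M\Omega$. Its error is
$$\operatorname{err}(M,\Omega)=\|M-QQ^\top M\|_F^2 .$$
Rescaling a column of $\Omega$ by a nonzero number leaves the error unchanged, and appending columns cannot increase it.

Let $V_k$ contain $k$ leading right singular vectors of $M$. Put $X=V_k^\top\Omega$ and $Y=M(I-V_kV_k^\top)\Omega$. If $X$ has rank $k$, then [8, Theorem 9.1] gives
$$\operatorname{err}(M,\Omega)\le\tau_k(M)+\|YX^\dagger\|_F^2.\tag{2.1}$$

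### 2.3. Multilevel block-structured matrices

A *pattern* is a linear space $\mathcal E=\operatorname{span}\{E_1,\dots,E_t\}\subseteq\mathbb R^{p\times q}$. Typically $E_i$ is a zero-one matrix marking the positions of the $i$th block. An *$L$-level matrix* with block size $m\times n$ has the form
$$M=\sum_{i_1,\dots,i_L=1}^tE_{i_1}\otimes\cdots\otimes E_{i_L}\otimes M^{(i_1,\dots,i_L)},\qquad M^{(i_1,\dots,i_L)}\in\mathbb R^{m\times n}.$$

We use the following operations, suppressing the permutations of rows and columns that they involve. The direct sum $M\oplus M'$ and concatenation $[M,\ M']$ of $L$-level matrices are formed block by block and are again $L$-level matrices. The Kronecker product of a $k$-level and a $k'$-level matrix is a $(k+k')$-level matrix, once their innermost indices are merged. Levels may also be permuted.

**Definition 2.1.** The *pattern algebra* $\mathcal A\subseteq\mathbb R^{q\times q}$ is the algebra generated by $I$ and all products $E_i^\top E_j$. A vector $b\in\mathbb R^q$ is *separating* if $Zb\ne0$ for every nonzero $Z\in\mathcal A$.

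If $\{Z_i\}$ is a basis of $\mathcal A$, then $b$ is separating exactly when the vectors $Z_ib$ are linearly independent. Thus either almost every vector is separating or none is, and none is when $\dim\mathcal A>q$.

The algebra $\mathcal A$ contains $I$ and is closed under transposition. We use two standard facts about such algebras: $\mathcal A$ equals its double commutant, and $\mathcal A$ is a direct sum of simple algebras.

### 2.4. Probability background

Let $g$ have i.i.d. entries with mean zero, variance one, and fourth moment at most $K$, where $K\ge3$. Then $\mathbb E(w^\top g)^4\le K\|w\|_2^4$. Diagonalization and the Cauchy-Schwarz inequality give
$$\mathbb E\big[(g^\top Cg)(g^\top C'g)\big]\le K\operatorname{tr}C\,\operatorname{tr}C'\qquad\text{for }C,C'\succeq0.\tag{2.2}$$

We also use the matrix Chernoff bound [17, Theorem 1.1]. If $X_j$ are independent positive semidefinite $k\times k$ matrices with $\|X_j\|_2\le R$ and $\sum_j\mathbb EX_j\succeq\mu I$, then
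$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_jX_j\Big)\le\mu/2\Big\}\le ke^{-\mu/(8R)}.\tag{2.3}$$

### 2.5. Khatri-Rao product matrices

Throughout, fix a scalar distribution with mean zero, variance one, and fourth moment at most $K$, where $K\ge3$. For the standard Gaussian one may take $K=3$.

**Definition 2.2.** A *level KRP* is a random matrix
$$\Omega=\Omega^{(1)}\odot\cdots\odot\Omega^{(L)}\odot\Gamma .$$
The *level factors* $\Omega^{(i)}\in\mathbb R^{q\times\ell}$ have nonzero columns and an arbitrary joint distribution. The innermost factor $\Gamma\in\mathbb R^{n\times\ell}$ is independent of them and has i.i.d. entries from the fixed distribution.

We write column $j$ as $\omega_j=a_j\otimes g_j$, where $a_j=a_{1j}\otimes\cdots\otimes a_{Lj}$. The next lemma supplies the level factors for our upper bound.

**Lemma 2.3 (Whitening).** *Suppose $\mathcal A$ has a separating vector. Let $b\in\mathbb R^q$ be standard Gaussian, and let $D$ be the projection of $bb^\top$ onto $\mathcal A$ in the Frobenius inner product. Almost surely $D\succ0$, and $a=D^{-1/2}b$ satisfies*
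$$a^\top Za=\operatorname{tr}Z\qquad\text{for all }Z\in\mathcal A.\tag{2.4}$$
*Moreover, $\mathbb E\,aa^\top=I$.*

*Proof.* The matrix $D$ is symmetric, and $\operatorname{tr}(DZ)=b^\top Zb$ for $Z\in\mathcal A$. Almost surely $b$ is separating. Each nonzero spectral projector $\Pi$ of $D$ lies in $\mathcal A$, so $\operatorname{tr}(D\Pi)=\|\Pi b\|_2^2>0$. Hence $D\succ0$. Since $D^{-1/2}\in\mathcal A$,
$$a^\top Za=\operatorname{tr}(DD^{-1/2}ZD^{-1/2})=\operatorname{tr}Z.$$

Let $C=\mathbb E\,aa^\top$. If an orthogonal matrix $R$ commutes with $\mathcal A$, then replacing $b$ by $Rb$ leaves $D$ unchanged. Therefore $RCR^\top=C$.

Such matrices $R$ span the commutant of $\mathcal A$. Indeed, a symmetric member is a combination of $I$ and the reflections $2\Pi-I$ formed from its spectral projectors, and a skew-symmetric member $X$ is the derivative of $e^{\zeta X}$ at $\zeta=0$. Thus $C$ lies in the double commutant, which is $\mathcal A$. By (2.4), $C-I$ is also orthogonal to $\mathcal A$, so $C=I$. ∎

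A *whitened KRP* is a level KRP whose vectors $a_{ij}$ are independent copies of this $a$. It uses $(Lq+n)\ell$ random numbers, as a Gaussian KRP does.

## 3. Randomized range finding

Section 3.1 states the dichotomy. Sections 3.2 and 3.3 prove its two parts.

### 3.1. Main result

**Theorem 3.1.** *Let $\mathcal E$ be a pattern with algebra $\mathcal A$.*

*(a) Suppose $\mathcal A$ has a separating vector. Let $r\ge1$, $0<\epsilon\le1$, and $0<\delta<1$. For every $L$ and every $L$-level matrix $M$, a whitened KRP with*
$$\ell\ge\Big\lceil64K\,\frac r\epsilon\ln\frac{8r}\epsilon\Big\rceil\Big\lceil\log_2\frac1\delta\Big\rceil\tag{3.1}$$
*columns satisfies $\operatorname{err}(M,\Omega)\le(1+\epsilon)\tau_r(M)$ with probability at least $1-\delta$.*

*(b) Suppose $\mathcal A$ has no separating vector, $p=q$, and $\mathcal E$ contains an orthogonal matrix. There are positive constants $c,C,L_0$, depending only on $\mathcal E$, with the following property. Let $L\ge L_0$, $r\ge C^L$, and $\ell\le e^{cL}r$. Then there is a block size such that, for every level KRP with $\ell$ columns, some $L$-level matrix $M$ satisfies*
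$$\tau_r(M)>0,\qquad\mathbb P\big\{\operatorname{err}(M,\Omega)\ge e^{cL}\tau_r(M)\big\}\ge1-e^{-cL}.\tag{3.2}$$

For the patterns it covers, part (a) removes the order from the bounds of [2, 4, 14]. Part (b) shows that, for the other patterns containing an orthogonal matrix, a bound of the form $e^{O(L)}r$, as in [4], can be improved only in its exponential rate. In (b), the distribution of the level factors may depend on $\mathcal E$, $L$, $r$, $\ell$, and the block size.

**Discussion.** An exponential restriction on $r$ is needed in (b). Let $S$ be the lower shift matrix and take $\mathcal E=\operatorname{span}\{I,S\}$ with $q\ge4$. This pattern has no separating vector (Section 4.1). An $L$-level matrix has $2^L$ blocks, each repeated at least $(q-1)^L$ times, so
$$\|M\|_2^2\le\Big(\frac2{q-1}\Big)^L\|M\|_F^2.$$
For $r\le\frac12((q-1)/2)^L$, even the zero matrix has error at most $2\tau_r(M)$.

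The logarithm in (3.1) is needed for whitened KRPs. For $2\times2$ circulants, a whitened vector is a multiple of a random coordinate vector. Recovering the identity of order $r=2^L$ is then the coupon collector problem.

### 3.2. Proof of Theorem 3.1(a)

For Gaussian KRPs, the constant in the following inequality would be $3^{L+1}$.

**Lemma 3.2.** *Let $\omega$ be a column of a whitened KRP, and let $\mathcal B=\mathcal A^{\otimes L}\otimes\mathbb R^{n\times n}$. If $Z,Z'\succeq0$ and $Z'\in\mathcal B$, then*
$$\mathbb E\big[(\omega^\top Z\omega)(\omega^\top Z'\omega)\big]\le K\operatorname{tr}Z\,\operatorname{tr}Z'.$$

*Proof.* Let $g$ be the innermost factor of $\omega$. Write $\bar Z$ for the sum of the diagonal $n\times n$ blocks of $Z$. Isotropy of the level factors gives $\mathbb E[\omega^\top Z\omega\mid g]=g^\top\bar Zg$. By (2.4) and linearity, $\omega^\top Z'\omega=g^\top\bar Z'g$ almost surely. Condition on $g$ and apply (2.2). ∎

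*Proof of Theorem 3.1(a).* The only property of $M$ that we use is $M^\top M\in\mathcal B$. It suffices to obtain success probability $1/2$ with $\ell=\lceil64K(r/\epsilon)\ln(8r/\epsilon)\rceil$ columns. A sketch satisfying (3.1) contains $\lceil\log_2(1/\delta)\rceil$ independent sketches of this size, and it succeeds if any of them does.

*1. Choosing the dominant subspace.* Ties among singular values can prevent a leading rank-$r$ projector from lying in $\mathcal B$. Instead, put $\lambda=\epsilon\tau_r/r$ and let $k$ count the indices with $\sigma_i^2>\lambda$. The projector $P=V_kV_k^\top$ is a polynomial in $M^\top M$, so $P\in\mathcal B$. Also,
$$k\lambda+\tau_k=\sum_i\min\{\sigma_i^2,\lambda\}\le r\lambda+\tau_r=(1+\epsilon)\tau_r.\tag{3.3}$$
It follows that $\tau_k\le2\tau_r$ and $k\le2r/\epsilon$. (If $\tau_r=0$, then $k\le r$.) If $k=0$, then (3.3) already proves the claim, so assume $k\ge1$.

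*2. Bounding the smallest singular value.* Let $x_j$ and $y_j$ be the columns of $X$ and $Y$ in (2.1). Since $\|x_j\|_2^2=\omega_j^\top P\omega_j$, Lemma 3.2 gives, for each unit vector $v$,
$$\mathbb E\big[(v^\top x_j)^2\,\mathbf 1\{\|x_j\|_2^2>2Kk\}\big]\le\frac{\mathbb E[(v^\top x_j)^2\|x_j\|_2^2]}{2Kk}\le\frac12.$$
Thus $x_jx_j^\top\mathbf 1\{\|x_j\|_2^2\le2Kk\}$ has expectation at least $I/2$. By (2.3), $XX^\top\succeq(\ell/4)I$ except with probability at most $ke^{-\ell/(32Kk)}\le1/4$.

*3. Bounding the cross term.* By isotropy, the independent matrices $y_jx_j^\top$ have mean zero. Lemma 3.2 therefore gives $\mathbb E\|YX^\top\|_F^2\le\ell Kk\tau_k$. By Markov's inequality and Step 2, with probability at least $1/2$, $X$ has rank $k$ and
$$\|YX^\dagger\|_F^2=\|YX^\top(XX^\top)^{-1}\|_F^2\le\frac{64Kk\tau_k}{\ell}\le k\lambda .$$
The last inequality uses $\ell\ge128Kr/\epsilon$. Now combine (2.1) and (3.3). ∎

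### 3.3. Proof of Theorem 3.1(b)

For a subspace $\mathcal W\subseteq\mathbb R^{q^L}\otimes\mathbb R^n$ and a vector $a\in\mathbb R^{q^L}$, define the *leverage*
$$\operatorname{lev}(\mathcal W,a)=\|P_{\mathcal W}(a\otimes I_n)\|_F^2=\mathbb E_g\|P_{\mathcal W}(a\otimes g)\|_2^2 .$$
It is multiplicative under tensor products and is at most $\|a\|_2^2\dim\mathcal W$. The first lemma converts a subspace of small leverage into a hard matrix. It does not require the columns of the level factors to be independent.

**Lemma 3.3.** *Let $B=\sum_iF_i^\top F_i$ be a finite sum with $F_i\in\mathcal E$, $B\succ0$, and $\operatorname{tr}B=1$. Let $G$ be a random $L$-level matrix of fixed block size and rank $r_0\ge1$. Let $\mathcal W$ be a subspace of its row space with $\dim\mathcal W\ge r_0/2$. Suppose $e^{cL}\ge192$, $r\ge r_0$, and $\ell\le e^{cL}r$.*

*Then there is a block size with the following property. Take any level KRP independent of $(G,\mathcal W)$, scaled so that $a_{ij}^\top Ba_{ij}=1$. If*
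$$\mathbb E\sqrt{\operatorname{lev}(\mathcal W,a_j)/r_0}\le e^{-10cL}\qquad\text{for }1\le j\le\ell,\tag{3.4}$$
*then some deterministic $L$-level matrix $M$ satisfies (3.2).*

*Proof.* Put $u=e^{2cL}$ and $\kappa=\lfloor r/r_0\rfloor$, so that $r/2\le\kappa r_0\le r$.

*1. Constructing the matrix.* The one-level matrix $F=\sum_iF_i\otimes e_i$ satisfies $F^\top F=B$. For an integer $n_1>r$ chosen below, let
$$T=n_1^{-1/2}F^{\otimes L}\otimes I_{n_1},\qquad M=(G\otimes I_\kappa)\oplus T,$$
where $G$ is rescaled so that its nonzero singular values are at least $\sqrt u$. Since $\|T\|_F=1$ and $\operatorname{rank}T>r$, we have $0<\tau_r(M)\le1$. Split $\Gamma$ into $\Gamma',\Gamma''$ and $\Omega$ into $\Omega',\Omega''$ according to the two summands.

*2. Three likely events.* By the law of large numbers, we can choose $n_1$ so that $\Gamma''^\top\Gamma''/n_1\succeq I/2$ except with probability at most $1/u$. This choice does not involve the level factors. The Gram matrix of $T\Omega''$ is the entrywise product of $\Gamma''^\top\Gamma''/n_1$ with $[a_i^\top B^{\otimes L}a_j]_{ij}$. The latter is positive semidefinite with unit diagonal. On this event, the Schur product theorem gives
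$$\|T\Omega''x\|_2^2\ge\|x\|_2^2/2\qquad\text{for all }x\in\mathbb R^\ell.\tag{3.5}$$

Call column $j$ *heavy* if $\operatorname{lev}(\mathcal W,a_j)>r_0u^{-3}$. By (3.4) and Markov's inequality, this has probability at most $u^{-3}$. Since $\ell\le ur$, at most $r/8$ columns are heavy, except with probability at most $8/u^2$.

Let $\mathcal W'=\mathcal W\otimes\mathbb R^\kappa$. The sum of $\|P_{\mathcal W'}\omega_j'\|_2^2$ over the columns that are not heavy has expectation at most $\ell\kappa r_0u^{-3}\le r^2/u^2$. It is therefore at most $r^2/u$, except with probability at most $1/u$. All three events hold with probability at least $1-10/u$.

*3. Bounding the error.* Assume these events hold. Since $\dim\mathcal W'\ge r/4$, there are $k=\lceil r/8\rceil$ orthonormal vectors $w_i\in\mathcal W'$ orthogonal to every heavy column of $\Omega'$. The vectors $y_i=\Omega'^\top w_i$ satisfy $\sum_i\|y_i\|_2^2\le r^2/u$.

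Extend $w_i$ by zero on the second summand. For every $x$, the scaling of $G$, (3.5), and the Cauchy-Schwarz inequality give
$$\|M(w_i-\Omega x)\|_2^2\ge u(1-y_i^\top x)^2+\frac{\|x\|_2^2}2\ge\frac1{1/u+2\|y_i\|_2^2}.$$
The minimum of the left side over $x$ is $\|(I-QQ^\top)Mw_i\|_2^2$. Summing over $i$ and using convexity,
$$\operatorname{err}(M,\Omega)\ge\frac{k^2}{k/u+2r^2/u}\ge\frac u{192}\ge e^{cL}.$$
The failure probability is at most $10/u\le e^{-cL}$. By averaging, some fixed realization of $G$ has this guarantee. ∎

We now construct $G$ and $\mathcal W$. If $U\in\mathcal E$ is orthogonal, replacing $\mathcal E$ by $U^\top\mathcal E$ multiplies each $L$-level matrix on the left by an orthogonal matrix. This preserves $\mathcal A$, $\tau_r$, and the error. **For the rest of this section we assume $I\in\mathcal E$.** Then $\mathcal A$ is spanned by products of matrices from $\mathcal E$ and $\mathcal E^\top$.

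We take $B=I/q$, so the vectors $a_{ij}$ lie on $\mathbb S=\{a:\|a\|_2^2=q\}$. For a nonzero $k$-level matrix $G$ with row space $\mathcal V$, write
$$h_G(a_1,\dots,a_k)=\frac{\operatorname{lev}(\mathcal V,a_1\otimes\cdots\otimes a_k)}{\operatorname{rank}G}.$$
On $\mathbb S^k$ we have $0\le h_G\le q^k$. Call a vector $a$ *tracial* if $a^\top ZZ'a=a^\top Z'Za$ for all $Z,Z'\in\mathcal A$.

**Lemma 3.4.** *If the tracial vectors span $\mathbb R^q$, then $\mathcal A$ has a separating vector.*

*Proof.* For tracial $a$, we have $\|Za\|_2=\|Z^\top a\|_2$ for all $Z\in\mathcal A$. The left ideal $\{Z\in\mathcal A:Za=0\}$ is thus closed under transposition, so it is two-sided.

Write $\mathcal A=\bigoplus_iC_i\mathcal A$, where the $C_i$ are central idempotents and each summand is simple. For each $i$, choose a tracial $a_i$ with $C_ia_i\ne0$. By simplicity, no nonzero member of $C_i\mathcal A$ annihilates $a_i$. Put $b=\sum_iC_ia_i$. If $Zb=0$, then $C_iZa_i=C_iZb=0$ for every $i$. Hence every $C_iZ$ vanishes, and $Z=0$. ∎

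The next lemma is the main algebraic step. A single level yields identities only for sums over cyclic rotations of a product. Several levels yield all power sums, from which the individual terms can be recovered.

**Lemma 3.5.** *If $a\in\mathbb S$ is not tracial, then $h_G(a,\dots,a)\ne1$ for some $k\ge1$ and some nonzero $k$-level matrix $G$.*

*Proof.* Assume that $h_G(a,\dots,a)=1$ for all $k$ and $G$. We show that $a$ is tracial.

*1. Comparing the two Gram matrices.* Let $X$ be a $k$-level matrix with $s\times s$ blocks. Define
$$\Phi(Z)=\operatorname{tr}\big[(a^{\otimes k}\otimes I_s)^\top Z(a^{\otimes k}\otimes I_s)\big].$$
For real $\zeta$, the $k$-level matrix $G=[I,\ \zeta X]$ has rank $q^ks=\Phi(I)$. Its row space projector $G^\top(GG^\top)^{-1}G$ has diagonal blocks
$$(I+\zeta^2XX^\top)^{-1}\qquad\text{and}\qquad I-(I+\zeta^2X^\top X)^{-1}.$$
The leverage is the sum of the values of $\Phi$ on these blocks. Our assumption therefore says that $\Phi$ agrees on the two inverses. Expanding at $\zeta=0$ gives
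$$\Phi\big((XX^\top)^s\big)=\Phi\big((X^\top X)^s\big).\tag{3.6}$$

*2. Extracting power sums.* Let $s\ge2$ be a power of two. Choose $Y_1,\dots,Y_{2s}$, with $Y_i\in\mathcal E$ for odd $i$ and $Y_i\in\mathcal E^\top$ for even $i$. With subscripts taken modulo $2s$, put
$$x_j=a^\top Y_{j+1}Y_{j+2}\cdots Y_{j+2s}\,a.$$
For real scalars $\alpha_1,\dots,\alpha_{2s}$, apply (3.6) to
$$X=\sum_{i=1}^s\Big(\alpha_{2i-1}Y_{2i-1}^{\otimes k}\otimes e_ie_i^\top+\alpha_{2i}(Y_{2i}^\top)^{\otimes k}\otimes e_{i+1}e_i^\top\Big),\qquad e_{s+1}=e_1.$$

The positions $(i,i)$ and $(i+1,i)$ form a cycle of length $2s$ in the bipartite graph of innermost row and column indices. The left side of (3.6) is a sum over closed walks of length $2s$ starting at a row. The right side is the corresponding sum for columns.

Only walks that go once around the cycle contribute to the coefficient of $\alpha_1\cdots\alpha_{2s}$. The two directions give transposed products, which contribute equally. Comparing coefficients yields
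$$\sum_{j\text{ even}}x_j^k=\sum_{j\text{ odd}}x_j^k\qquad\text{for all }k\ge1.$$
By Newton's identities, the even-indexed and odd-indexed $x_j$ form the same multiset.

*3. Matching the terms.* In particular, $\prod_{j\text{ odd}}(x_0-x_j)=0$ for every choice of the $Y_i$. This is a polynomial identity on a real vector space, so one factor vanishes identically. Say $x_0\equiv x_\rho$, with $\rho$ odd.

The substitutions $Y_i\mapsto Y_{i+2}$ and $Y_i\mapsto Y_{1-i}^\top$ preserve the constraints on the $Y_i$. They send $x_j$ to $x_{j+2}$ and to $x_{-j}$, respectively. Hence $x_{2i}\equiv x_{2i\pm\rho}$ for every $i$, which implies $x_j\equiv x_{j+\rho}$ for every $j$. Since $2s$ is a power of two, $\rho$ generates the integers modulo $2s$. All the $x_j$ are therefore equal.

Any product of matrices from $\mathcal E$ and $\mathcal E^\top$ can be put in the form $Y_1\cdots Y_{2s}$ by inserting identities. Its quadratic form at $a$ is thus invariant under cyclic rotation. By linearity, $a$ is tracial. ∎

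For a probability measure $\nu$ on $\mathbb S$, define
$$\operatorname{bias}(\nu)=\Big\|\int aa^\top\,d\nu(a)-I\Big\|_F.$$
The bias of a finite list of vectors is that of its empirical measure. The next two lemmas deal with small and large bias.

**Lemma 3.6.** *Suppose $\mathcal A$ has no separating vector. There are $k\ge1$, a nonzero $k$-level matrix $G_0$, and constants $0<\theta<1$ and $\beta>0$ such that*
$$\int\sqrt{h_{G_0}}\,d\nu^{\otimes k}\le\theta\qquad\text{whenever }\operatorname{bias}(\nu)\le\beta.$$

*Proof.* The probability measures on $\mathbb S$ form a compact space under weak convergence. On this space, the bias is continuous, and so is $J_G(\nu)=\int\sqrt{h_G}\,d\nu^{\otimes k}$ for each nonzero $k$-level matrix $G$.

Suppose $\operatorname{bias}(\nu)=0$. Then $h_G$ has mean one. Hence $J_G(\nu)\le1$, with equality only if $h_G=1$ throughout the support of $\nu^{\otimes k}$. The support of $\nu$ spans $\mathbb R^q$, so by Lemma 3.4 it contains a vector that is not tracial. Lemma 3.5 then gives a matrix $G$ with $J_G(\nu)<1$.

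By compactness, finitely many open sets $\{J_G<1\}$ cover the measures of zero bias. Let $G_0$ be the Kronecker product of the corresponding matrices. Since $J_{G\otimes G'}=J_GJ_{G'}$, we have $J_{G_0}<1$ on all measures of zero bias. Choose $\theta<1$ larger than its maximum there. The compact set $\{J_{G_0}\ge\theta\}$ contains no measure of zero bias, so all its members have bias greater than some $\beta>0$. ∎

The following is a typical subspace argument of the kind used in quantum coding [16].

**Lemma 3.7.** *For each $\beta>0$ there is $c_1=c_1(\beta,q)>0$ with the following property. For all sufficiently large $N$, some subspace $\mathcal U\subseteq(\mathbb R^q)^{\otimes N}$ has dimension at least $q^N/2$ and satisfies*
$$\|P_{\mathcal U}(a_1\otimes\cdots\otimes a_N)\|_2^2\le q^Ne^{-c_1N}$$
*for every list $a_1,\dots,a_N\in\mathbb S$ of bias at least $\beta/2$.*

*Proof.* Put $\gamma=\beta/(4q^2)$ and $c_1=\gamma^2/2$. Let $\mathcal H$ consist of an orthonormal basis of the symmetric traceless $q\times q$ matrices, together with their negatives. For $H\in\mathcal H$, let $\Pi_H$ project onto the eigenvectors of
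$$\frac1N\sum_{i=1}^NI^{\otimes(i-1)}\otimes H\otimes I^{\otimes(N-i)}$$
with eigenvalue greater than $\gamma$. In a product eigenbasis, each eigenvalue is an average of $N$ eigenvalues of $H$, all of which lie in $[-1,1]$.

For a uniformly random basis vector, these $N$ numbers are independent and have mean zero. Hoeffding's inequality gives $\operatorname{rank}\Pi_H\le q^Ne^{-c_1N}$. Thus $\mathcal U=\bigcap_{H\in\mathcal H}\ker\Pi_H$ has dimension at least $q^N/2$ for large $N$.

If the list has bias at least $\beta/2$, then some $H\in\mathcal H$ satisfies
$$\frac1N\sum_{i=1}^N\frac{a_i^\top Ha_i}{q}\ge2\gamma.$$
Choose a basis vector with probability equal to the squared coordinate of the unit vector $v=q^{-N/2}a_1\otimes\cdots\otimes a_N$. The $N$ numbers are again independent, and their average has mean at least $2\gamma$. Hoeffding's inequality now gives $\|P_{\mathcal U}v\|_2^2\le\|(I-\Pi_H)v\|_2^2\le e^{-c_1N}$. ∎

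*Proof of Theorem 3.1(b).* We place copies of $G_0$ on a small random set of levels and the identity on the rest.

*1. The construction.* Take $k,G_0,\theta,\beta$ from Lemma 3.6 and $c_1$ from Lemma 3.7. Choose $\eta>0$ so small that
$$k^2\eta q^{k/2}\le\frac{1-\theta}2,\qquad k\eta\le\frac12,\qquad k\eta q\le\frac\beta2,\qquad k\eta\ln q\le\frac{c_1}4.$$
Let $s=\lfloor\eta L\rfloor$ and $N=L-ks\ge L/2$. Draw $ks$ levels uniformly without replacement, and group them in order into $s$ tuples of length $k$.

Let $G$ have a copy of $G_0$ on each tuple and the identity on the remaining $N$ levels. With $\mathcal V_0$ the row space of $G_0$, let $\mathcal W=\mathcal V_0^{\otimes s}\otimes\mathcal U$, arranged in the same way. Then
$$r_0=\operatorname{rank}G=(\operatorname{rank}G_0)^sq^N\le C^L,\qquad C=q\operatorname{rank}G_0,$$
and $\dim\mathcal W\ge r_0/2$ for large $L$.

Fix $b_1,\dots,b_L\in\mathbb S$ and put $b=b_1\otimes\cdots\otimes b_L$. Let $h_i$ be the value of $h_{G_0}$ on the $i$th tuple, and let $b'$ be the Kronecker product over the remaining levels. Then
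$$\frac{\operatorname{lev}(\mathcal W,b)}{r_0}=h_1\cdots h_s\,\frac{\|P_{\mathcal U}b'\|_2^2}{q^N}.\tag{3.7}$$

*2. Lists of bias at most $\beta$.* Given all earlier draws, the next level is within total variation distance $k\eta$ of a uniform level. Hence the next tuple is within distance $k^2\eta$ of $k$ independent uniform levels. By Lemma 3.6,
$$\mathbb E\big[\sqrt{h_i}\mid\text{earlier tuples}\big]\le\theta+k^2\eta q^{k/2}\le\frac{1+\theta}2.$$
The last factor in (3.7) is at most one. The square root of (3.7) therefore has expectation at most $((1+\theta)/2)^s$.

*3. Lists of bias greater than $\beta$.* Since $\|b_ib_i^\top-I\|_F\le q$, the vectors on the remaining levels have bias at least $(\beta L-ksq)/N\ge\beta/2$. By Lemma 3.7, (3.7) is at most $q^{ks}e^{-c_1N}\le e^{-c_1L/4}$.

In both cases, the expected square root of (3.7) is at most $e^{-10cL}$ for some $c>0$ and all large $L$, uniformly in $b_1,\dots,b_L$. Conditioning on the level factors gives (3.4) for every level KRP. Lemma 3.3 completes the proof. ∎

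## 4. Application: Compressing block-structured matrices

### 4.1. Common patterns

Table 1 applies Theorem 3.1 to familiar patterns with $q\ge2$. Each contains a permutation matrix. The word symmetric refers to the pattern: blocks in mirror positions are equal.

| Pattern | Algebra $\mathcal A$ | Separating vector | Case |
|---|---|---|---|
| Diagonal | diagonal matrices | $\mathbf 1$ | (a) |
| Circulant | circulants | $e_1$ | (a) |
| $[x_{g^{-1}h}]_{g,h}$ for a finite group | the pattern itself | $e_1$ | (a) |
| Symmetric tridiagonal Toeplitz | polynomials in $S+S^\top$ | $e_1$ | (a) |
| Symmetric pentadiagonal Toeplitz, $q\ge3$ | dimension $>q$ | none | (b) |
| Any pattern containing $I$ and $S$ | $\mathbb R^{q\times q}$ | none | (b) |
| Hankel | $\mathbb R^{q\times q}$ | none | (b) |

*Table 1. Classification of common patterns. Here $S$ is the lower shift.*

The first three rows are immediate. For the fourth, the vectors $(S+S^\top)^je_1$, $0\le j<q$, are linearly independent. For the fifth, $\mathcal A$ contains the $q$-dimensional algebra of the fourth row, as well as
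$$(S+S^\top)^2-\big(S^2+(S^\top)^2\big)=2I-e_1e_1^\top-e_qe_q^\top.$$
This matrix does not commute with $S+S^\top$ when $q\ge3$, so $\dim\mathcal A>q$.

The sixth row includes full, lower triangular, and tridiagonal Toeplitz patterns. It follows from $S^i(I-SS^\top)(S^j)^\top=e_{i+1}e_{j+1}^\top$. Reversing the rows converts Hankel patterns to Toeplitz patterns, which gives the last row.

### 4.2. Toeplitz and Hankel matrices

For these patterns, the restriction to large ranks can be dropped, and the constants do not depend on $q$.

**Theorem 4.1.** *There are absolute constants $c>0$ and $L_0$ with the following property. Let $\mathcal E$ be the space of $q\times q$ Toeplitz matrices or of $q\times q$ Hankel matrices, where $q\ge2$. Let $L\ge L_0$, $r\ge2$, and $\ell\le e^{cL}r$. Then there is a block size such that, for every level KRP with $\ell$ columns, some $L$-level matrix satisfies (3.2).*

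*Proof.* By row reversal, it suffices to treat Toeplitz matrices. Let $z$ be uniform on the complex disc $|z|<1/2$, and define
$$w_q(z)=\Big(\sum_{j=0}^{q-1}|z|^{2j}\Big)^{1/2},\qquad v_z=\frac{(1,z,\dots,z^{q-1})^\top}{w_q(z)}.$$

*1. Choosing $B$.* By rotation invariance, $B=\mathbb E\,v_zv_z^*$ is diagonal. Its diagonal entries are positive, decreasing, and sum to one. Hence $B$ is a nonnegative combination of the matrices $(S^j)^\top S^j=\operatorname{diag}(I_{q-j},0)$, as Lemma 3.3 requires. Moreover, $\mathbb E|v_z^\top a|^2=a^\top Ba$ for real $a$.

*2. A uniform gap.* We claim that some absolute $\theta<1$ satisfies $\mathbb E|v_z^\top a|\le\theta$ whenever $q\ge2$ and $a^\top Ba=1$.

Otherwise, there are integers $q_i\ge2$ and polynomials $p_i$ such that $f_i=|p_i|/w_{q_i}$ satisfies $\mathbb Ef_i^2=1$ and $\mathbb Ef_i\to1$. Then $f_i\to1$ in $L^2$. Since $w_{q_i}^2\le4/3$, the $p_i$ are bounded in $L^2$ and hence locally uniformly bounded on the disc.

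By Montel's theorem, a subsequence converges locally uniformly to an analytic function $p$. We may also assume $q_i\to q_\infty\in\{2,3,\dots,\infty\}$. Then $|p|=w_{q_\infty}$ throughout the disc. Thus $|p|$ has a strict positive minimum at zero, which contradicts the minimum modulus principle.

*3. Choosing $G$.* The complex Toeplitz matrix $T_z=[z^{q-1+j-i}]_{i,j=0}^{q-1}$ has rank one, and its rows are multiples of $v_z^\top$. Take independent copies $z_1,\dots,z_L$ of $z$. Put $T=\bigotimes_iT_{z_i}$ and $v=\bigotimes_iv_{z_i}$. The real form of $T$,
$$G=\operatorname{Re}T\otimes I_2+\operatorname{Im}T\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
is an $L$-level Toeplitz matrix of rank two. The projector onto its row space $\mathcal W$ is the real form of $\bar vv^\top$. Therefore
$$\operatorname{lev}(\mathcal W,a_j)/2=|v^\top a_j|^2=\prod_{i=1}^L|v_{z_i}^\top a_{ij}|^2.$$
Conditionally on the level factors, Step 2 bounds the expected square root by $\theta^L$. Apply Lemma 3.3 with $c=\frac1{10}\ln(1/\theta)$. ∎

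### 4.3. Circulant matrices

For circulants, whitening rescales every unitary Fourier coefficient of a real Gaussian vector to modulus one. This takes $O(q\ln q)$ operations. Without this step, the exponential dependence remains.

**Proposition 4.2.** *For the circulant pattern with $q\ge2$, there are $c>0$ and $L_0$, depending only on $q$, such that the following holds. Let $L\ge L_0$, $r\ge1$, and $\ell\le e^{cL}r$. If the level factors are independent standard Gaussian matrices, then some $L$-level matrix, with a suitable block size, satisfies (3.2).*

*Proof.* Use Lemma 3.3 with $B=I/q$, $G=(\mathbf 1\mathbf 1^\top)^{\otimes L}$, and $\mathcal W$ the row space of $G$. After scaling, the $a_{ij}$ are independent and uniform on $\mathbb S$. The variable $|\mathbf 1^\top a_{ij}|/\sqrt q$ is nonconstant and has second moment one, so its mean $\theta_q$ is less than one. The left side of (3.4) equals $\theta_q^L$. ∎

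### 4.4. Single-pass approximations

The single-pass algorithm of [14, Section 4] returns a matrix whose columns lie in the range of $M\Omega$. Its squared Frobenius error is therefore at least $\operatorname{err}(M,\Omega)$. All our lower bounds apply to it, whatever left sketch is used. We do not claim an analogue of Theorem 3.1(a) for that algorithm.

Part (a) does extend to the Nyström approximation
$$M_{\rm nys}=M\Omega(\Omega^\top M\Omega)^\dagger(M\Omega)^\top.$$
Suppose $I\in\mathcal E$, the algebra has a separating vector, and $M$ is a positive semidefinite $L$-level matrix. Then $M\in\mathcal B$, so the proof in Section 3.2 applies to $M^{1/2}$. A whitened KRP satisfying (3.1) gives
$$\operatorname{tr}(M-M_{\rm nys})=\operatorname{err}(M^{1/2},\Omega)\le(1+\epsilon)\sum_{i>r}\lambda_i(M)$$
with probability at least $1-\delta$.

## 5. Conclusions

For level KRPs and patterns containing an orthogonal matrix, the exponential cost of range finding can be removed exactly when the pattern algebra has a separating vector. This can be checked on one level. When it holds, normalizing the Gaussian level factors makes the sketch size independent of the number of levels. When it fails, as it does for Toeplitz and Hankel patterns, no distribution of level factors avoids exponential oversampling in the worst case.

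The rates in Theorems 3.1(b) and 4.1 come from compactness arguments and are not explicit, and the hard matrices have large blocks. It remains open to find the exact rates, to treat blocks of bounded size, and to prove the converse for patterns containing no orthogonal matrix.
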